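# On Gradient Descent with a Shared Rounding Threshold: Hitting Times of Order log\* d on Fixed-Point Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent with stochastic rounding needs $e^{\Theta(d)}$ iterations to reach the on-grid minimizer of a $d$-dimensional quadratic whose Hessian has a fixed nonconstant spectrum and a random eigenbasis (Kim and Park, 2026). We ask whether this is caused by the law of each rounded coordinate or by the independence of the coordinates. We keep every one-coordinate law, but round the whole step with a single random threshold. For condition numbers below $3+2\sqrt2$, the hitting time from Hamming distance $\Omega(d)$ then drops to $\Theta(\log^* d)$, where $\log^*$ is the iterated logarithm. We also identify the leading constant. For every bounded condition number, the upper bound holds from Hamming distance $o(d)$. For condition numbers at most $5/2$, every eigenbasis gives an $O(\log d)$ hitting time and linear convergence without an error floor, and no rounding rule has a smaller worst-case order. Finally, sharing thresholds only within blocks of bounded size leaves the hitting time exponential.

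## 1 Introduction

Stochastic rounding (SR) is a standard way to apply small updates to weights stored in low precision (Gupta et al., 2015; Croci et al., 2022). It sends a number to one of its two neighbors on the grid and preserves its mean. These requirements fix the law of one rounded number. For a vector they leave the joint law open, and the usual choice is independence.

Under that choice, gradient descent (GD) with SR has an error floor. Li et al. (2017) and Li and De Sa (2019) bound it from above. Kim and Park (2026) show that it is attained even on a well-conditioned quadratic whose minimizer is a grid point. For a random eigenbasis, a constant fraction of the coordinates stays wrong for $e^{\Theta(d)}$ iterations. They also show that, from $\Omega(d)$ wrong coordinates, every positive definite Hessian requires $\Omega(\log d)$ iterations.

Their exponential bound has two steps. First, a small number $h$ of wrong coordinates produces $\Omega(\sqrt{dh})$ wrong coordinates in expectation. Second, the new number concentrates around its expectation. The first step holds for every joint law, whereas the second uses independence. This raises the question of this paper: *can GD reach the minimizer quickly if each coordinate is still rounded exactly by SR, and only the dependence between coordinates changes?* A one-step analysis of the expected squared distance cannot decide this, since that quantity is also the same for every joint law.

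Rounding many variables with one random number is a classical idea in combinatorial optimization (Bertsimas et al., 1999). In training, the closest work is that of Markov et al. (2023). They shift the grid by a common random scalar and compare the iterates with the best point of a coarser shifted grid. Wang et al. (2026) share SR thresholds when quantizing gradients and treat the resulting correlation as an error to be corrected. Wang and Wang (2026) reuse the threshold of each weight over time. To our knowledge, no earlier work shows that dependence between coordinates shortens the hitting time on a fixed grid.

### 1.1 Contributions

We study *shared SR-GD*, which draws one uniform threshold per iteration and uses it to round the magnitude of every coordinate of the step. It needs no additional memory or gradient evaluations.

We first consider a random eigenbasis.

- For condition numbers below $3+2\sqrt2$, the hitting time from Hamming distance $\Omega(d)$ is $\Theta(\log^* d)$ instead of $e^{\Theta(d)}$ (Theorem 1). The leading constant is governed by the mean absorption time of an explicit scalar chain.
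- For every bounded condition number, the hitting time from Hamming distance $o(d)$ is $O(\log^* d)$. Independent rounding takes exponential time even from Hamming distance one.
- For Gaussian least squares, $n\ge 6d$ samples give an $O(\log^* d)$ hitting time (Corollary 2).

We next consider an arbitrary eigenbasis.

- The hitting time is $O(\log d)$ for condition numbers at most $5/2$, and polynomial in $d$ for condition numbers below $3+2\sqrt2$ (Theorem 3).
- The order $\log d$ is optimal among all rules that round to neighboring grid points (Proposition 5).

We finally consider other joint laws. Independent blocks of size $B$ force a hitting time $e^{\Omega(d/B)}$ (Proposition 6). At any bounded condition number, the one-coordinate laws alone do not force a superpolynomial hitting time (Proposition 7).

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|z\|_0$ for the number of nonzero entries, and $\kappa(A)=\lambda_{\max}(A)/\lambda_{\min}(A)$. Scalar maps act entrywise on vectors. The iterated logarithm $\log^* d$ is the number of applications of $\log$ needed to bring $d$ to at most one.

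### 2.2 Fixed-point grid and threshold rounding

We use the setting of Kim and Park (2026). Fix $M\in\mathbb N$ and $\Delta>0$. Let $\mathcal G=\Delta\{-M,\dots,M\}$ and $\mathcal W=\mathcal G^d$, and let $\Pi$ be the projection onto $[-M\Delta,M\Delta]$. For $\theta\in(0,1)$, define
$$R_\theta(y)=\operatorname{sign}(y)\,\lfloor |y|+1-\theta\rfloor .$$
Thus $|y|$ is rounded up exactly when its fractional part is at least $\theta$. The map $R_\theta$ is nondecreasing and jumps at $\pm(\theta+j)$ for $j=0,1,\dots$. For uniform $\theta$, it is the unbiased rounding to the two nearest integers.

### 2.3 Gradient descent with a shared threshold

**The iteration.** Let $f(w)=\frac12(w-w^\star)^\top A(w-w^\star)$ with $A\succ0$ and $w^\star\in\mathcal W$. Let $\eta=S/\lambda_{\max}(A)$ for a constant $S\in(0,1)$. From $w^{(0)}\in\mathcal W$, shared SR-GD iterates
$$w^{(t+1)}=\Pi\Big(w^{(t)}-\Delta\,R_{\theta_t}\big(\eta\nabla f(w^{(t)})/\Delta\big)\Big),\tag{1}$$
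where $\theta_0,\theta_1,\dots$ are independent and uniform on $(0,1)$. A separate threshold for each coordinate would give the usual algorithm, which we call *independent SR-GD*. Given $w^{(t)}$, each coordinate of $w^{(t+1)}$ has the same law under both algorithms.

The Hamming distance is $h^{(t)}=\|w^{(t)}-w^\star\|_0$, and the hitting time is $\tau=\inf\{t:h^{(t)}=0\}$. The point $w^\star$ is absorbing.

**The scalar chain.** For $\mu\in(0,1)$ and $x\in\mathbb Z$, put $\Phi_\theta(x)=x-R_\theta(\mu x)$. Let $m_\mu(k)$ be the expected time for $x_{t+1}=\Phi_{\theta_t}(x_t)$ to reach $0$ from $k\in\mathbb N$.

The map $\Phi_\theta$ is odd and nondecreasing. For $x\ge1$ we have $0\le\Phi_\theta(x)\le x$, and $\Phi_\theta(x)<x$ if $\theta\le\mu$. The absorption time is therefore dominated by a sum of $k$ geometric variables, and $1\le m_\mu(k)\le k/\mu$. If $\mu k\le1$, then $m_\mu(k)=\mu^{-1}\sum_{j=1}^k1/j$.

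## 3 SR-GD with a shared threshold

Unless stated otherwise, constants depend only on $M$, $S$ and the constants named in each statement.

### 3.1 Iterated-logarithmic hitting times for a random eigenbasis

The following theorem is our main result. It is proved in Appendix D.

**Theorem 1.** *Let $0<a<b$ and $v,\omega,\epsilon>0$ be constants. For each $d$, let $w^\star,w^{(0)}\in\mathcal W$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ be deterministic, with $\lambda_i\in[a,b]$. Let $A=U\Lambda U^\top$ for a Haar orthogonal matrix $U$. Put $\bar\lambda=d^{-1}\operatorname{tr}\Lambda$, $\mu=\eta\bar\lambda$ and $\ell=M+\|w^\star\|_\infty/\Delta$. The following hold for shared SR-GD with probability tending to one as $d\to\infty$.*

*(i) If $b/a<3+2\sqrt2$, or if $h^{(0)}=o(d)$, then*
$$\tau\le(m_\mu(\ell)+\epsilon)\log^* d.$$

*(ii) Suppose that $d^{-1}\sum_i(\lambda_i-\bar\lambda)^2\ge v^2$ and $h^{(0)}\ge\omega d$. If $k\in\mathbb N$ and at least $\omega d$ coordinates satisfy $M+|w_i^\star|/\Delta\ge k$, then*
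$$\tau\ge(m_\mu(k)-\epsilon)\log^* d.$$

One can always take $k=M$, so $\tau=\Theta(\log^* d)$ when both parts apply. The constants agree whenever a positive fraction of the coordinates of $w^\star$ attain $\|w^\star\|_\infty$. For example, $w^\star=0$ and $\eta\bar\lambda M\le1$ give
$$\tau=(1+o(1))\,\frac{1+\frac12+\dots+\frac1M}{\eta\bar\lambda}\,\log^* d\quad\text{in probability.}$$
On the same instances, independent SR-GD has $\tau=e^{\Theta(d)}$ (Kim and Park, 2026, Theorems 1 and 2). Since $\log^* d$ grows so slowly, the leading constant is a purely asymptotic statement. Theorem 3 gives bounds for every $d$.

**Proof sketch of Theorem 1.** Let $z=(w-w^\star)/\Delta$ have a small fraction $\delta$ of nonzero entries. Then $\eta Az$ is close to $\mu z$ plus Gaussian noise of size $\sqrt\delta$ per coordinate. Independent rounding turns this noise into new errors on a fraction of order $\sqrt\delta$ of the coordinates. A shared threshold creates the same number in expectation, but the expectation comes from rare values of $\theta$. For a typical $\theta$, all but a fraction $e^{-\Omega(1/\delta)}$ of the coordinates follow the scalar chain.

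Hence, during one absorption time of the scalar chain, the old errors disappear and $1/\delta$ is exponentiated. About $\log^* d$ such phases bring $\delta$ below $1/d$. Conversely, the far Gaussian tail sends a few coordinates to the boundary of the grid, and these need a full phase to return.

The difficulty is that $z$ depends on $A$. Bounds that are uniform over sparse vectors give only $O(\log\log d)$ phases (Appendix B), as in the analysis of associative memories by Komlós and Paturi (1988). We therefore reveal $U$ along the trajectory and show that the resulting memory term is small in the maximum norm (Appendix C). The conditioning method is due to Bolthausen (2014), and its Haar version to Rangan et al. (2019) and Takeuchi (2020). Here it must handle a discontinuous update, a growing horizon and possibly degenerate covariances. The randomness of the thresholds makes this possible.

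**Gaussian least squares.** Let $A=X^\top X/n$, where $X\in\mathbb R^{n\times d}$ has independent standard Gaussian entries.

**Corollary 2.** *Let $w^\star,w^{(0)}\in\mathcal W$ be deterministic and let $n\ge6d$. With probability tending to one, shared SR-GD has $\tau=O(\log^* d)$. If also $n=O(d)$ and $h^{(0)}=\Omega(d)$, then $\tau=\Theta(\log^* d)$ with probability tending to one.*

For an interior $w^\star$ and $d\le n=o(d^2)$, independent SR-GD needs $e^{\Omega(d^2/n)}$ iterations (Kim and Park, 2026, Theorem 4).

### 3.2 Logarithmic hitting times for every eigenbasis

Under independent rounding, no bound $\kappa(A)\le K$ with a constant $K>1$ guarantees a subexponential hitting time. With a shared threshold, such a spectral guarantee exists. The results of this subsection are proved in Appendix A.

**Theorem 3.** *Consider shared SR-GD with any $d$, $M$ and $w^\star,w^{(0)}\in\mathcal W$.*

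*(i) There is an absolute constant $\beta>0$ such that, if $\kappa(A)\le5/2$, then for all $t\ge0$,*
$$\Pr(\tau>t)\le\frac{\|w^{(0)}-w^\star\|}{\Delta}\,e^{-\beta St},\qquad \mathbb E f(w^{(t)})\le2\lambda_{\max}(A)M^2\Delta^2d\,e^{-\beta St}.$$

*(ii) If $\kappa(A)\le K<3+2\sqrt2$, then $\mathbb E\tau\le(4M^2d)^C$, where $C$ depends only on $S$ and $K$.*

In part (i), the iterates hit $w^\star$ on the time scale on which exact GD comes within one grid spacing of it.

**Proof sketch of Theorem 3.** The squared distance need not contract in expectation. It does contract after we reduce the weight of small thresholds.

**Proposition 4.** *For $\nu\in(0,1]$, let $p$ be the probability density with $p(\theta)=2\theta/\nu$ on $(0,\nu)$ and $p(\theta)=1$ on $[\nu,1)$. For all $z\in\mathbb Z^d$ and $y\in\mathbb R^d$,*
$$\int_0^1\|z-R_\theta(y)\|^2\,p(\theta)\,d\theta\le\Big(1-\frac\nu2\Big)\|z\|^2+\frac1\nu\|y-\nu z\|^2.$$

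There is only one threshold, so the cost of this change of measure does not depend on $d$. Hölder's inequality then shows that a small power of the distance contracts under the uniform law.

**Tightness of Theorem 3.** The order $\log d$ in part (i) cannot be improved. In particular, Theorem 1 does not extend to every eigenbasis.

**Proposition 5.** *Let $w^\star=0$ and $w^{(0)}=M\Delta\mathbf 1$. There is $A$ with $\kappa(A)\le2$ such that $\tau=\Omega(\log d)$ for every rule that rounds each coordinate of the clipped GD update down or up to the grid.*

## 4 SR-GD with other couplings

A *coupling* is any transition rule whose one-coordinate laws, given the past, are those of SR. The two propositions below are proved in Appendix E.

**Sharing within blocks.** The speedup requires dependence among a large number of coordinates.

**Proposition 6.** *Let $A$ and $h^{(0)}$ be as in Theorem 1(ii), and let $\|w^\star\|_\infty<M\Delta$. There is $c>0$ such that the following holds with probability $1-e^{-\Omega(d)}$ over $U$. If a coupling rounds blocks of at most $B$ coordinates independently given the past, then $\Pr(\tau\le t\mid U)\le te^{-cd/B}$ for all $t$.*

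**Large condition numbers.** If the coupling may depend on $w^\star$, any bounded condition number suffices.

**Proposition 7.** *If $\kappa(A)\le K$, then some coupling has $\mathbb E\tau\le(4M^2d)^C$ from every initializer, where $C$ depends only on $S$ and $K$.*

This coupling is not a practical algorithm, but it shows that no exponential lower bound follows from the one-coordinate laws alone.

Theorem 1(i) also extends to every $b/a$ and every initializer if the accumulated step is rounded once every $k=\lceil b/(Sa)\rceil$ exact iterations. This replaces $\eta A$ by $I-(I-\eta A)^k$, which has the same eigenbasis and spectrum in $[1-e^{-1},\,1-(1-S)^k]$.

We do not know how Eq. (1) itself behaves from Hamming distance $\Omega(d)$ when $\kappa(A)\ge3+2\sqrt2$, beyond the lower bound in Theorem 1(ii).

## References

D. Bertsimas, C. Teo, and R. Vohra. On dependent randomized rounding algorithms. *Operations Research Letters*, 24, 1999.

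E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Communications in Mathematical Physics*, 325, 2014.

M. Croci, M. Fasi, N. J. Higham, T. Mary, and M. Mikaitis. Stochastic rounding: implementation, error analysis and applications. *Royal Society Open Science*, 9, 2022.

S. Dasgupta and A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms*, 22, 2003.

L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

S. Gupta, A. Agrawal, K. Gopalakrishnan, and P. Narayanan. Deep learning with limited numerical precision. *ICML*, 2015.

N. Kim and S. Park. On gradient descent with stochastic rounding on fixed-point grids for quadratic objectives. arXiv:2612.06845, 2026.

J. Komlós and R. Paturi. Convergence results in an associative memory model. *Neural Networks*, 1, 1988.

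H. Li, S. De, Z. Xu, C. Studer, H. Samet, and T. Goldstein. Training quantized nets: A deeper understanding. *NeurIPS*, 2017.

Z. Li and C. De Sa. Dimension-free bounds for low-precision training. *NeurIPS*, 2019.

J. Ma and L. Ping. Orthogonal AMP. *IEEE Access*, 5, 2017.

I. Markov, A. Vladu, Q. Guo, and D. Alistarh. Quantized distributed training of large models with convergence guarantees. arXiv:2302.02390, 2023.

E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

S. Rangan, P. Schniter, and A. K. Fletcher. Vector approximate message passing. *IEEE Transactions on Information Theory*, 65, 2019.

K. Takeuchi. Rigorous dynamics of expectation-propagation-based signal recovery from unitarily invariant measurements. *IEEE Transactions on Information Theory*, 66, 2020.

R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*. Cambridge University Press, 2012.

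C. Wang and S. Wang. Draw once: Coupled stochastic rounding for RL post-training. arXiv:2611.39082, 2026.

Z. Wang, Y. Duan, T. Chen, D. Koo, S. Liu, W. Zhang, C. He, and L. Liu. Efficient quantization training with stochastic rounding via structured subspace randomness. arXiv:2610.36587, 2026.

## A Contraction for every eigenbasis

In all appendices we rescale to $\Delta=1$ and write
$$H=\eta A,\qquad z_t=w^{(t)}-w^\star,\qquad \delta_t=h^{(t)}/d.$$
Then $0\prec H\prec I$. The entries $z_t(i)$ are integers of absolute value at most $2M$, so $\delta_td\le\|z_t\|^2\le4M^2\delta_td$. Clipping never increases a coordinate's distance from $w^\star$. The letters $c,C$ denote positive constants that may change between occurrences.

### A.1 Proof of Proposition 4

It suffices to treat $d=1$. Write $|y|=j+r$ with an integer $j\ge0$ and $r\in[0,1)$. Under the density $p$, the magnitude is rounded up with probability $q=\min\{r^2/\nu,r\}$. Hence $|\mathbb E_pR_\theta(y)-y|=r-q\le\nu/4$, and
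$$\nu\,\mathbb E_pR_\theta(y)^2=\nu j^2+(2j+1)\nu q\le j^2+(2j+1)r^2\le y^2.$$
Since $|z|\le z^2$ for integers,
$$\mathbb E_p(z-R_\theta(y))^2\le z^2-2zy+\frac\nu2z^2+\frac{y^2}\nu=\Big(1-\frac\nu2\Big)z^2+\frac{(y-\nu z)^2}{\nu}.\qquad\square$$

### A.2 Proof of Theorem 3

Let $\nu\in[S/2,S]$ be the midpoint of the spectrum of $H$, and let $\varrho=(\kappa(A)-1)/(\kappa(A)+1)$. Then $\|H-\nu I\|=\varrho\nu$. Condition on $z_t\ne0$ and put $Y=\|z_{t+1}\|^2/\|z_t\|^2$. Proposition 4 with $y=Hz_t$ gives
$$\mathbb E_pY\le1-\nu\big(\tfrac12-\varrho^2\big).\tag{A.1}$$

*Part (i).* Let $s\in(0,1/2)$ and $u=s/(1-s)$. Direct integration gives
$$\int_0^1p^{-u}\,d\theta=1+\nu u\,g(u),\qquad g(u)=\frac1u\Big(\frac{2^{-u}}{1-u}-1\Big).$$
As $u\to0$, we have $g(u)\to1-\log2<0.31$. Fix an absolute constant $s$ with $g(u)\le0.31$. By Hölder's inequality and Eq. (A.1),
$$\mathbb EY^s=\int_0^1(pY)^sp^{-s}\,d\theta\le(\mathbb E_pY)^s\Big(\int_0^1p^{-u}d\theta\Big)^{1-s}\le\exp\big(-s\nu(\tfrac12-\varrho^2-0.31)\big).$$
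If $\kappa(A)\le5/2$, then $\frac12-\varrho^2\ge\frac12-\frac9{49}>0.316$. Thus
$$\mathbb E\|z_t\|^{2s}\le\|z_0\|^{2s}e^{-\beta St},\qquad\beta=0.003\,s.$$
The tail bound follows because $1\le\|z\|^{2s}\le\|z\|$ for nonzero integer vectors. The objective bound follows from $\|z_t\|^2\le(4M^2d)^{1-s}\|z_t\|^{2s}$ and $\|z_0\|^2\le4M^2d$.

*Part (ii).* Put $\zeta=\frac S2\big(\frac12-(\frac{K-1}{K+1})^2\big)$, which is positive because $K<3+2\sqrt2$. By Eq. (A.1) and Markov's inequality, $\Pr_p(Y\le1-\zeta/2)\ge\zeta/2$. Since $p\le2$,
$$\Pr\big(\|z_{t+1}\|^2\le(1-\zeta/2)\|z_t\|^2\,\big|\,z_t\big)\ge\zeta/4.\tag{A.2}$$
Let $n$ be the least integer with $(1-\zeta/2)^n4M^2d<1$. From every state, the next $n$ steps reach zero with probability at least $(\zeta/4)^n$. Hence $\mathbb E\tau\le n(4/\zeta)^n\le(4M^2d)^C$. $\square$

### A.3 Proof of Proposition 5

Let $N=\lceil(28/S)^2\rceil$ and $k=\lfloor\log_N(d/2)\rfloor$. Take disjoint sets of coordinates $I_0,\dots,I_k$ with $|I_j|=N^j$, and let $u_j$ be their normalized indicator vectors. Put
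$$A=I+\frac16\sum_{j=1}^k\big(u_ju_{j-1}^\top+u_{j-1}u_j^\top\big).$$
The spectrum lies in $[2/3,4/3]$, so $\eta\ge3S/4$. Suppose that $z$ equals $\sigma M$ on $I_j$, where $j\ge1$ and $\sigma\in\{\pm1\}$. For $i\in I_{j-1}$,
$$\sigma\eta(Az)_i\ge\tfrac{3S}4M\big(\sqrt N/6-2\big)\ge2M.$$
The clipped update therefore equals the grid point $-\sigma M$ on $I_{j-1}$. By induction, $z_t$ is nonzero on $I_{k-t}$ for every $t\le k$. $\square$

## B Sparse errors under a random eigenbasis

In Appendices B–D, $H=UDU^\top$ with $D=\eta\Lambda$, and $\mu=d^{-1}\operatorname{tr}D\in[Sa/b,S]$. "With high probability" means with probability tending to one.

### B.1 Standard estimates

In the first two facts, $u$ is uniform on the unit sphere of $\mathbb R^n$.

- **(F1)** If $B$ is symmetric and $\|B\|\le1$, then $\Pr(|u^\top Bu-n^{-1}\operatorname{tr}B|>x)\le Ce^{-cnx^2}$. This is Lévy's concentration inequality (see Meckes, 2019).
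- **(F2)** The projection of $u$ onto a fixed $k$-dimensional subspace has norm at most $x$ with probability at most $(enx^2/k)^{k/2}$ (Dasgupta and Gupta, 2003, Lemma 2.2).
- **(F3)** Suppose a class of sets has at most $\mathsf s$ distinct traces on any $n$ points. For $n$ i.i.d. points, the probability that the count in some set differs from its mean by more than $x$ is at most $8\mathsf s\,e^{-x^2/(32n)}$ (Devroye et al., 1996, Theorem 12.5).
- **(F4)** Suppose adaptive applications of $U$ and $U^\top$ have revealed $U$ on a subspace $V$. Conditionally, $U$ is a Haar isometry from $V^\perp$ to $(UV)^\perp$ (Rangan et al., 2019; Takeuchi, 2020).

### B.2 Phases and doubly exponential decay

Start the scalar chain at $k$ at a stopping time, and drive it by the same thresholds as Eq. (1). A *$k$-phase* lasts until this chain reaches zero, and the next phase starts at that time. For $k\le2M$, consecutive phases have i.i.d. lengths with mean $m_\mu(k)\le C$ and bounded variance.

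Coordinate $i$ is *regular at step $t$* if $z_{t+1}(i)=\Phi_{\theta_t}(z_t(i))$. We always have $|z_t(i)|\le\ell$. By monotonicity of $\Phi_\theta$, a coordinate that is regular throughout an $\ell$-phase is zero at its end. A coordinate that is zero stays zero while it is regular.

A threshold $\theta$ is *$\varepsilon$-safe* if $R_\theta$ is constant on $[\mu j-\varepsilon,\mu j+\varepsilon]$ for every integer $|j|\le2M$. This fails with probability at most $C\varepsilon$. Since $\Phi_\theta$ moves toward zero and needs no clipping,
$$\theta_t\text{ is }\varepsilon\text{-safe and }|(Hz_t)_i-\mu z_t(i)|\le\varepsilon\quad\Longrightarrow\quad i\text{ is regular at step }t.\tag{B.1}$$

**Lemma 8.** *There is a constant $\bar x\in(0,1)$ such that, with high probability, $U$ has the following property. Suppose an $\ell$-phase starts at a time $t$ with $\delta_t\le x\le\bar x$. Given $U$ and the past, with probability at least $1-Cx^{1/40}$, the density $\delta$ after $j$ phases is at most $x^{(5/4)^j}$ for all $j\ge1$.*

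*Proof.* Take $1/4$-nets of the unit spheres of all $k$-dimensional coordinate subspaces. They have at most $(9ed/k)^k$ points in total. Apply (F1) to each point with deviation $C\sqrt{(k/d)\log(9ed/k)}$, and sum over $k$. With high probability, all principal submatrices then satisfy
$$\|(H-\mu I)_{JJ}\|\le C(|J|/d)^{1/3}.\tag{B.2}$$

Suppose $\delta_s\le2x$. Put $\varepsilon=x^{1/20}$ and $E=\{i:|((H-\mu I)z_s)_i|>\varepsilon\}$. Since $\|H-\mu I\|\le1$, we have $|E|\le Cxd/\varepsilon^2$. Eq. (B.2) with $J=E\cup\operatorname{supp}z_s$ improves this to
$$|E|\le C\varepsilon^{-2}(x/\varepsilon^2)^{2/3}xd=Cx^{3/2}d.$$

With probability at least $1-Cx^{1/40}$, the phase has at most $x^{-1/40}$ steps and all its thresholds are $\varepsilon$-safe. This follows from Markov's inequality and a union bound over the first $\lfloor x^{-1/40}\rfloor$ thresholds.

On this event, use Eq. (B.1) and induction over the steps of the phase. For small $\bar x$, at most $Cx^{3/2-1/40}d\le x^{5/4}d$ coordinates are ever irregular, and the density stays at most $2x$. Only these coordinates can be nonzero at the end. Repeat with $x^{5/4}$ in place of $x$, and sum the failure probabilities. $\square$

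## C A Gaussian representation of the gradient

Put $T=\lceil(2Mb/(Sa)+1)\log^* d\rceil$, so that $T\ge(m_\mu(k)+1)\log^* d$ for all $k\le2M$. The letter $L$ denotes a quantity $\exp(T^C)$, where the constant $C$ may change between occurrences. Thus $L^T$ is again of this form, and $L=d^{o(1)}$.

The *type* of coordinate $i$ is $(w_i^\star,w_i^{(0)})$. The types split the coordinates into at most $(2M+1)^2$ deterministic classes. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^T$.

**Proposition 9.** *On an extension of the probability space there are a standard Gaussian matrix $G\in\mathbb R^{d\times T}$, with rows $G_i$, and vectors $\alpha_t\in\mathbb R^T$ for which the following hold with high probability.*

*(a) For every type class $\mathcal I$ and every intersection $\mathcal C$ of at most $2T+1$ open or closed half-spaces,*
$$\big|\,\#\{i\in\mathcal I:G_i\in\mathcal C\}-|\mathcal I|\gamma(\mathcal C)\,\big|\le d^{3/5}.$$

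*(b) For every $t<T$, we have $Hz_t=\mu z_t+G\alpha_t+y_t+e_t$, where*
$$\|\alpha_t\|\le L\sqrt{\delta_t},\qquad\|y_t\|_\infty\le L(\delta_t+d^{-1/3})^{1/8},\qquad\|e_t\|\le Ld^{1/6}.$$

*(c) If the eigenvalue variance is at least $v^2$, then $\|\alpha_t\|\ge\sqrt{\delta_t}/L$ for every $t<T$.*

The vectors $\alpha_t$ depend on $G$, which is why (a) must be uniform in $\mathcal C$. The rest of this appendix proves the proposition.

### C.1 Revealing the eigenbasis

For $t=0,\dots,T-1$, perform the following two steps before drawing $\theta_t$.

1. Let $q_t$ be the normalized component of $z_t$ orthogonal to $\{q_s,p_s:s<t\}$, with $q_t=0$ if this component vanishes. Reveal $U^\top q_t$. Let $V_t$ be the span of $q_0,\dots,q_t,p_0,\dots,p_{t-1}$.
2. The vector $DU^\top z_t$ is now known. Choose a unit vector $\tilde p_t\perp U^\top V_t$ such that $DU^\top z_t\in U^\top V_t+\mathbb R\tilde p_t$. Reveal $p_t=U\tilde p_t$.

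By (F4), each newly revealed nonzero vector is conditionally uniform on the unit sphere of a subspace of codimension at most $2T$.

Define $g_t=r_tp_t+g_t'$ using fresh randomness, where $r_t$ has the chi distribution with $\dim V_t^\perp$ degrees of freedom and $g_t'$ is standard Gaussian in $V_t$. Then $g_t$ is standard Gaussian given the past. Hence $G=[g_0,\dots,g_{T-1}]$ is a standard Gaussian matrix.

By induction, $\{q_s,p_s:s\le t\}$ and $\{z_s,g_s:s\le t\}$ have the same span, and this span contains $Hz_t$. We can therefore write
$$Hz_t=G\alpha_t+o_t,\qquad o_t=\sum_{s\le t}\beta_{ts}z_s,\tag{C.1}$$
where $\alpha_t$ and $\beta_{ts}$ are determined before $\theta_t$ is drawn.

We have $\mathbb E\|p_t-g_t/\sqrt d\|^2=O(T/d)$. For $s\le t$ and $k\le T$, conditional uniformity of $U^\top q_t$ shows that
$$q_s^\top H^kq_t-d^{-1}\operatorname{tr}(H^k)\,q_s^\top q_t$$
also has second moment $O(T/d)$. For $s<t$ it is a linear form in $U^\top q_t$, and for $s=t$ we use (F1).

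Let $P$ and $Q$ be the orthogonal projections onto the spans of the $p_t$ and of the $q_t$. By Markov's inequality and a union bound, with high probability,
$$\|G\|\le2\sqrt d,\qquad\|QG\|\le Ld^{1/6},\qquad\|P-GG^\top/d\|\le Ld^{-1/3},\tag{C.2}$$
$$\|QH^kQ-d^{-1}\operatorname{tr}(H^k)Q\|\le Ld^{-1/3}\qquad(k\le T).\tag{C.3}$$

The sets in (a) have at most $(d+1)^{(T+1)(2T+1)}$ traces on $d$ points, so (F3) proves (a). With high probability, all entries of $G$ are also at most $\log d$ in absolute value. Apply (a) to $\mathcal C\cap\{\xi:\pm\xi_j>x\}$ and integrate over $0<x<\log d$. For every intersection $\mathcal C$ of at most $2T$ half-spaces, this gives
$$\Big\|\sum_{i\in\mathcal I}G_i\,\mathbb 1\{G_i\in\mathcal C\}-|\mathcal I|\int_{\mathcal C}\xi\,d\gamma(\xi)\Big\|\le d^{2/3}.\tag{C.4}$$

### C.2 The size of the Gaussian term

Put $N=(2M+1)^{T+2}$. Every vector in $\mathcal Z=\operatorname{span}\{z_t:t<T\}$ has at most $N$ distinct entries.

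**Upper bound.** Let $\alpha$ be a unit vector. By (a), each slab $\{\xi:|\langle\alpha,\xi\rangle-u|\le1/(4N)\}$ contains at most $d/(2N)$ rows of $G$. So for $x\in\mathcal Z$, at least half of the entries of $G\alpha-x$ exceed $1/(4N)$ in absolute value. By scaling,
$$\|G\alpha-x\|\ge\sqrt d\,\|\alpha\|/(6N)\qquad(\alpha\in\mathbb R^T,\ x\in\mathcal Z).\tag{C.5}$$
With Eq. (C.1) and $\|Hz_t\|\le2M\sqrt{\delta_td}$, this proves $\|\alpha_t\|\le L\sqrt{\delta_t}$.

We record a second consequence. Let $x\in\mathcal Z$ and $\alpha=G^\top x/d$. Since $x=Qx+Px$, Eqs. (C.2) and (C.5) give
$$\|x\|\le\|x-G\alpha\|+2\sqrt d\|\alpha\|\le13N\|x-G\alpha\|\le13N\big(\|Qx\|+Ld^{-1/3}\|x\|\big).$$
Therefore
$$\|x\|\le L\|Qx\|\qquad(x\in\mathcal Z).\tag{C.6}$$

**Lower bound.** Assume the variance condition. The numbers $D_{ii}-\mu$ lie in $[-1,1]$, have mean zero, and have mean square at least $c$. Their positive and negative parts therefore each have mean at least $c/2$. After decreasing $c$, there are index sets $J_\pm$ of size at least $cd$ on which $\pm(D_{ii}-\mu)\ge c$.

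Fix a unit vector $x$ and a partition of the coordinates into at most $N$ classes. Let $V$ be spanned by $x$ and the indicators of the classes. With $u=U^\top x$, write
$$Hx=(u^\top Du)x+rx',\qquad r=\|(D-(u^\top Du)I)u\|\ge c\min_\pm\|u_{J_\pm}\|.$$
Given $u$, the vector $x'$ is uniform on the unit sphere of $x^\perp$, by (F4). Also $\operatorname{dist}(Hx,V)=r\operatorname{dist}(x',V)$. Applying (F2) to $u_{J_+}$, $u_{J_-}$ and $x'$ gives, for small $\varepsilon$,
$$\Pr\big(\operatorname{dist}(Hx,V)\le\varepsilon^2\big)\le3(C\varepsilon)^{cd}.$$

There are at most $N^{2d}$ pairs of a nonzero vector in $\mathcal W-w^\star$ and a partition. Take $\varepsilon$ to be a sufficiently large constant power of $1/N$ and use a union bound. With high probability, $\|Hz-o\|\ge\|z\|/L$ for all $z\in\mathcal W-w^\star$ and all $o$ with at most $N$ distinct entries. Thus $2\sqrt d\|\alpha_t\|\ge\|Hz_t-o_t\|\ge\sqrt{\delta_td}/L$, which proves (c).

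### C.3 The cell of a coordinate history

A *history of length $t<T$* is a sequence $\pi=(\pi_\star,\pi_0,\dots,\pi_t)\in\mathcal G^{t+2}$. There are at most $N$ histories in total. For $s\le t$, put $o_{\pi,s}=\sum_{j\le s}\beta_{sj}(\pi_j-\pi_\star)$. Define
$$\mathcal J_{\pi,s}=\{u\in\mathbb R:\Pi(\pi_s-R_{\theta_s}(u+o_{\pi,s}))=\pi_{s+1}\}\qquad(s<t),$$
$$\mathcal C_\pi=\{\xi\in\mathbb R^T:\langle\alpha_s,\xi\rangle\in\mathcal J_{\pi,s}\text{ for all }s<t\}.$$
By Eq. (C.1) and induction, $(w_i^\star,w_i^{(0)},\dots,w_i^{(t)})=\pi$ if and only if $i$ has type $(\pi_\star,\pi_0)$ and $G_i\in\mathcal C_\pi$.

Each $\mathcal J_{\pi,s}$ is an interval of length at least $\min\{1,2\theta_s\}$. Its finite endpoints are among the *cut points* $\pm(\theta_s+j)-o_{\pi,s}$, where $0\le j\le2M$.

Put $\varepsilon=e^{-T^2}$, and let $\mathcal B_n$ be the ball of radius $n$ about the origin of $\mathbb R^T$. With high probability, the following hold for every $s<T$, every history $\pi$ of length $s$ and every $n\in\mathbb N$:

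- $\theta_s\ge\varepsilon$, and each cut point of $(\pi,s)$ has absolute value at least $\varepsilon$;
- each such cut point is at distance at least $\varepsilon/n^2$ from both endpoints of the interval $\{\langle\alpha_s,\xi\rangle:\xi\in\mathcal C_\pi\cap\mathcal B_n\}$, if that interval is nonempty.

Indeed, $\alpha_s$, $o_{\pi,s}$ and $\mathcal C_\pi$ are determined before $\theta_s$ is drawn. The failure probability is thus at most $CN\varepsilon\sum_nn^{-2}=o(1)$. We work on this event.

**Lemma 10.** *For every history $\pi$ of length $t$, there are coefficients $\chi_{\pi,s}$ such that*
$$\int_{\mathcal C_\pi}\xi\,d\gamma(\xi)=\sum_{s<t}\chi_{\pi,s}\alpha_s,\qquad|\chi_{\pi,s}|\le L\,\gamma(\mathcal C_\pi)^{1/8}.$$

*Proof.* We may assume that $\mathcal C_\pi\ne\varnothing$. Let $\rho$ be its distance from the origin, and put $n=\lfloor\rho\rfloor+1$. We first show that a cell of small measure is far from the origin.

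Let $\mathcal K_s$ be the subset of $\mathcal B_n$ that satisfies the first $s$ constraints of $\mathcal C_\pi$. These sets are convex and nonempty. Let $\mathcal J'$ be the image of $\mathcal K_s$ under $\langle\alpha_s,\cdot\rangle$. It is an interval of length at most $2n\|\alpha_s\|\le Ln$.

If $\mathcal J'\subseteq\mathcal J_{\pi,s}$, then $\mathcal K_{s+1}=\mathcal K_s$. Otherwise $\mathcal J'\cap\mathcal J_{\pi,s}$ either equals $\mathcal J_{\pi,s}$ or runs from a cut point to an endpoint of $\mathcal J'$. In both cases its length is at least $\varepsilon/n^2$. Choose a point of $\mathcal K_s$ that maps to its midpoint, and shrink $\mathcal K_s$ about this point by the factor $\varepsilon/(3Ln^3)$. The shrunken set lies in $\mathcal K_{s+1}$.

Hence $\operatorname{vol}(\mathcal K_t)\ge(Ln^3)^{-T^2}\operatorname{vol}(\mathcal B_1)$. The Gaussian density on $\mathcal B_n$ is at least $e^{-n^2/2}/L$. Moreover $\operatorname{vol}(\mathcal B_1)\ge1/L$ and $n^{3T^2}\le Le^{n^2/2}$. Since $n^2\le2\rho^2+2$, we obtain
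$$\gamma(\mathcal C_\pi)\ge e^{-2\rho^2}/L.\tag{C.7}$$
In particular, the polyhedron $\mathcal C_\pi$ has nonempty interior.

By the divergence theorem, $\int_{\mathcal C_\pi}\xi\,d\gamma$ is a sum over facets. Each facet contributes its inward unit normal times the integral of the Gaussian density over it. A facet lies in a hyperplane $\langle\alpha_s,\xi\rangle=u$, where $\alpha_s\ne0$ and $u$ is a cut point, so its normal is $\pm\alpha_s/\|\alpha_s\|$.

On the facet, $\|\xi\|^2/2\ge\rho^2/4+\|\xi\|^2/4$. Integrating this bound over the whole hyperplane shows that the facet contributes $\alpha_s$ times a coefficient of absolute value at most
$$2^{T/2}e^{-\rho^2/4}\,\frac{e^{-u^2/(4\|\alpha_s\|^2)}}{\|\alpha_s\|}\le\frac{2^{T/2}e^{-\rho^2/4}}{|u|}\le L\,\gamma(\mathcal C_\pi)^{1/8}.$$
Here we used $xe^{-x^2/4}\le1$, $|u|\ge\varepsilon$ and Eq. (C.7). There are at most $2T$ facets. $\square$

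For a history $\pi$ of length $t$, let $n_\pi\le1$ be the fraction of coordinates of type $(\pi_\star,\pi_0)$. By Eq. (C.4), $G^\top z_t/d$ is within $Ld^{-1/3}$ of
$$\sum_\pi(\pi_t-\pi_\star)\,n_\pi\int_{\mathcal C_\pi}\xi\,d\gamma.$$
If $\pi_t\ne\pi_\star$, then (a) gives $n_\pi\gamma(\mathcal C_\pi)\le\delta_t+d^{-1/3}$. Since $n_\pi\le n_\pi^{1/8}$, Lemma 10 yields coefficients $\chi_{ts}$ with
$$\Big\|\frac{G^\top z_t}d-\sum_{s<t}\chi_{ts}\alpha_s\Big\|\le Ld^{-1/3},\qquad|\chi_{ts}|\le L(\delta_t+d^{-1/3})^{1/8}.\tag{C.8}$$

### C.4 The memory term

We now express $z_t$ through the vectors $Qz_s$, which play the role of the divergence-free iterates of Ma and Ping (2017). Write $x\approx x'$ if $\|x-x'\|\le Ld^{1/6}$. From $z_t=Qz_t+Pz_t$ and Eqs. (C.1), (C.2) and (C.8),
$$z_t\approx Qz_t+\sum_{s<t}\chi_{ts}(Hz_s-o_s).\tag{C.9}$$

Define polynomials $\varphi_{tj}$ and numbers $\psi_{tj}=d^{-1}\operatorname{tr}(H\varphi_{tj}(H))$ recursively by $\varphi_{tt}=1$ and
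$$\varphi_{tj}(x)=\sum_{s=j}^{t-1}\chi_{ts}\Big(x\,\varphi_{sj}(x)-\sum_{n=j}^s\psi_{sn}\varphi_{nj}(x)\Big)\qquad(j<t).$$
The degree of $\varphi_{tj}$ is at most $t-j$. Let $|\varphi|$ be the sum of the absolute values of the coefficients of $\varphi$. Since $\|H\|\le1$, both $\|\varphi_{tj}(H)\|$ and $|\psi_{tj}|$ are at most $|\varphi_{tj}|$.

Put $\Gamma=1+2T^2\max_{s,t}|\chi_{ts}|\le L$. Induction on $t$ gives
$$|\varphi_{tj}|\le2T^2\max_s|\chi_{ts}|\;\Gamma^{t-1-j}\le\Gamma^{t-j}\qquad(j<t).$$
Together with Eq. (C.8), this yields
$$\psi_{tt}=\mu,\qquad|\psi_{tj}|\le|\varphi_{tj}|\le L(\delta_t+d^{-1/3})^{1/8}\qquad(j<t).\tag{C.10}$$

We claim that
$$z_t\approx\sum_{j\le t}\varphi_{tj}(H)Qz_j,\qquad o_t\approx\sum_{j\le t}\psi_{tj}z_j.\tag{C.11}$$
Assume both relations at all earlier times. Substituting them into Eq. (C.9) gives the first relation at time $t$. Eqs. (C.1)–(C.3) then give
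$$Qo_t\approx QHz_t\approx\sum_{j\le t}QH\varphi_{tj}(H)Qz_j\approx Q\sum_{j\le t}\psi_{tj}z_j.$$
The vector $o_t-\sum_j\psi_{tj}z_j$ lies in $\mathcal Z$, so Eq. (C.6) gives the second relation.

To control the accumulated error, let $E_t$ be the largest error in Eq. (C.11) up to time $t$, with $E_{-1}=0$. The coefficient bounds (C.8) and (C.10) do not depend on these errors. The induction step therefore gives $E_t\le L(E_{t-1}+d^{1/6})$ with one $L$ for all $t$. Thus $E_t\le(2L)^Td^{1/6}$, which is of the required form.

Finally, put $y_t=\sum_{j<t}\psi_{tj}z_j$ and $e_t=o_t-\mu z_t-y_t$. Eqs. (C.1), (C.10) and (C.11) prove (b). This completes the proof of Proposition 9. $\square$

## D Proofs of Theorem 1 and Corollary 2

### D.1 A condition for regularity

Fix one value $L=\exp(T^C)\ge e^T$ for which Proposition 9 holds. From now on $L$ does not change, and we put $K=L^{20}$. With high probability, $\theta_0,\dots,\theta_{T-1}$ are all $(3/L)$-safe. We intersect this event with that of Proposition 9.

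Call $i$ *exceptional* if $|e_t(i)|>1/L$ for some $t<T$. There are at most $TL^4d^{1/3}\le\sqrt d$ exceptional coordinates. For every other coordinate $i$ and every $t<T$,
$$\delta_t\le1/K\ \text{ and }\ \sqrt{\delta_t}\,\|G_i\|\le L^{-2}\quad\Longrightarrow\quad i\text{ is regular at step }t.\tag{D.1}$$
Indeed, each of $|\langle G_i,\alpha_t\rangle|$, $|y_t(i)|$ and $|e_t(i)|$ is then at most $1/L$, and Eq. (B.1) applies.

### D.2 Proof of Theorem 1(i)

**One phase.** Suppose that an $\ell$-phase ends before time $T$ and starts with density at most $x$, where $d^{-1/4}\le x\le K^{-2}$. We claim that it ends with density at most
$$F(x)=\max\{\exp(-x^{-1/4}),\,d^{-1/4}\}\le x.$$

Let $E$ consist of the exceptional coordinates and those with $\|G_i\|_\infty>x^{-1/4}$. By Proposition 9(a),
$$|E|/d\le2T\exp(-x^{-1/2}/2)+Cd^{-2/5}\le F(x).$$
If $\delta_t\le2x$ and $i\notin E$, then $\sqrt{\delta_t}\|G_i\|\le\sqrt{2T}\,x^{1/4}\le L^{-2}$. By Eq. (D.1) and induction, all coordinates outside $E$ are regular throughout the phase, and the density stays at most $x+F(x)\le2x$. Only coordinates in $E$ can be nonzero at the end, which proves the claim.

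As long as the first term of the maximum applies, $F$ maps the quantity $u=x^{-1/4}/8$ to $e^{2u}/8\ge e^u$. Hence $\log^* d$ applications of $F$ take $K^{-2}$ to $d^{-1/4}$.

**The whole trajectory.** Fix a constant $x\in(0,\bar x]$, and let $t_0$ be the first time with $\delta_t\le x$. If $h^{(0)}=o(d)$, then $t_0=0$ for large $d$. If $b/a<3+2\sqrt2$, then a number of consecutive contractions in Eq. (A.2) that does not depend on $d$ gives $\|z_t\|^2\le xd$. In both cases $\mathbb Et_0$ is bounded as $d\to\infty$.

From time $t_0$, run consecutive $\ell$-phases in three stages.

1. By Lemma 8, $O(\log\log K)=O(\log T)$ phases reduce the density to $K^{-2}$, except with probability $Cx^{1/40}+o(1)$.
2. By the claim, $\log^* d$ further phases reduce it to $d^{-1/4}$, provided that they end before time $T$.
3. By Lemma 8, seven further phases reduce it below $1/d$ with high probability, since $(5/4)^7>4$.

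The total number of phases is deterministic and equals $(1+o(1))\log^* d$. By Chebyshev's inequality, they end at time $(m_\mu(\ell)+o(1))\log^* d<T$ with high probability. Therefore
$$\limsup_{d\to\infty}\Pr\big(\tau>(m_\mu(\ell)+\epsilon)\log^* d\big)\le Cx^{1/40}.$$
Letting $x\to0$ completes the proof. $\square$

### D.3 Proof of Theorem 1(ii)

Let $1=t_0<t_1<\cdots$ be the starting times of consecutive $k$-phases. Put
$$K'=K^{T+1},\qquad x_{-1}=\omega,\qquad x_j=\exp(-K'/x_{j-1}).$$
We prove by induction on $j$ that, as long as $x_j\ge d^{-1/4}$,
$$\delta_t\ge x_j\qquad\text{for }t_j\le t<\min\{t_{j+1},T\}.\tag{D.2}$$

Fix such a time $t$. We know that $\delta_{t_j-1}\ge x_{j-1}$, by the induction hypothesis or by $\delta_0\ge\omega$. Choose an integer $s\in[t_j-1,t]$ that maximizes $K^s\delta_s$. Then
$$\delta_s\ge K^{-T}x_{j-1},\qquad\delta_n\le\delta_s/K\quad(s<n\le t).\tag{D.3}$$
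If $s=t$, the first inequality already gives $\delta_t\ge x_j$. Assume that $s<t$.

**Step $s$ sends some coordinates to the boundary.** There is a type class $\mathcal I$ of size at least $\omega d/(2M+1)^2$ on which $M+|w_i^\star|\ge k$. Suppose that $w_i^\star\ge0$ on $\mathcal I$. In the other case, replace $\alpha_s$ by $-\alpha_s$ and exchange the two ends of the grid below.

Let $\mathcal C$ be an axis-parallel unit cube with a vertex at $L^2\alpha_s/\|\alpha_s\|^2$, oriented so that $\langle\alpha_s,\xi\rangle\ge L^2$ on $\mathcal C$. By Proposition 9(c),
$$\|\xi\|\le L^3/\sqrt{\delta_s}+\sqrt T\le2L^3/\sqrt{\delta_s}\qquad(\xi\in\mathcal C).\tag{D.4}$$
Let $i\in\mathcal I$ be nonexceptional with $G_i\in\mathcal C$. Proposition 9(b) gives $(Hz_s)_i\ge L^2-2M-2L-1\ge2M$. Hence $w_i^{(s+1)}=-M$ and $|z_{s+1}(i)|\ge k$.

**These coordinates are still wrong at time $t$.** For $s<n<t$, Eqs. (D.3) and (D.4) give $\delta_n\le1/K$ and $\sqrt{\delta_n}\|G_i\|\le2L^3/\sqrt K\le L^{-2}$. By Eq. (D.1), coordinate $i$ is regular at all these steps. The scalar chain defining the current phase is at most $k$ at time $s+1\ge t_j$, and it is positive at time $t<t_{j+1}$. Monotonicity of $\Phi_\theta$ therefore gives $z_t(i)\ne0$.

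Counting these coordinates with Proposition 9(a) and Eqs. (D.3) and (D.4), we obtain
$$\delta_t\ge c(2\pi)^{-T/2}\exp\big(-2L^6K^T/x_{j-1}\big)-2d^{-2/5}\ge2x_j-2d^{-2/5}\ge x_j.$$
This proves Eq. (D.2).

**Counting phases.** The numbers $u_j=2K'/x_j$ satisfy $u_j=2K'e^{u_{j-1}/2}\le e^{u_{j-1}}$, because $2K'\le u_{j-1}\le e^{u_{j-1}/2}$. Also $u_{-1}\le\exp(T^C)$. Hence $x_j\ge d^{-1/4}$ for all $j<j_*$, where $j_*=\log^* d-O(\log^*T)$ is deterministic.

Eq. (D.2) now gives $\tau\ge\min\{t_{j_*},T\}$. By Chebyshev's inequality, $t_{j_*}=(m_\mu(k)+o(1))\log^* d<T$ with high probability. $\square$

### D.4 Proof of Corollary 2

The singular values of $X/\sqrt n$ lie within $\sqrt{d/n}+x$ of one, except with probability $2e^{-nx^2/2}$ (Vershynin, 2012, Corollary 5.35). Since $1/\sqrt6<0.413$, the spectrum of $A$ lies in $[0.587^2,1.413^2]$ with high probability. The ratio of these endpoints is less than $3+2\sqrt2$. If $n=O(d)$, the Marchenko–Pastur law shows that the eigenvalue variance is $d/n+o(1)$ in probability.

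Given its spectrum, $A$ has a Haar eigenbasis. Theorem 1 holds for every sequence of admissible spectra, and hence uniformly over them. Apply it conditionally on the spectrum, with $k=M$ in part (ii). $\square$

## E Other couplings

### E.1 Proof of Proposition 6

We use the following result of Kim and Park (2026, Proposition 3 and Appendix B.1.3). There is a constant $\rho>0$ such that, with probability $1-e^{-\Omega(d)}$ over $U$, every state satisfies
$$\mathbb E[h^{(t+1)}\mid U,w^{(t)}]\ge4\sqrt{\rho d\,\min\{h^{(t)},\rho d\}}.$$
The left side depends only on the one-coordinate laws, so the bound holds for every coupling.

Put $\rho'=\min\{\rho,\omega\}$ and suppose that $h^{(t)}\ge\rho'd$. Given the past, $h^{(t+1)}$ is a sum of independent variables in $[0,B]$ with total mean at least $4\rho'd$. By the Chernoff bound, it falls below $\rho'd$ with probability at most $e^{-\rho'd/(2B)}$. A union bound over the first step at which this happens proves the claim. $\square$

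### E.2 Proof of Proposition 7

Use the rule $w^{(t+1)}=\Pi\big(w^\star+R_{\theta_t}((I-H)z_t)\big)$. It has the one-coordinate laws of SR because $w^\star$ is a grid point.

Put $q=1-S/K$. Since $|R_\theta(y)|\le|y|/\theta$ and $\|I-H\|\le q$, we have $\|z_{t+1}\|^2\le q\|z_t\|^2$ whenever $\theta_t\ge\sqrt q$. Each step therefore contracts by a constant factor with constant probability. The argument following Eq. (A.2) gives $\mathbb E\tau\le(4M^2d)^C$. $\square$
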